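# Bias correction for Chatterjee's graph-based correlation coefficient with discontinuous conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azadkia, Chen and Han (2025) corrected the bias of the nearest neighbor (NN) correlation coefficient. They proved root-$n$ consistency when the conditional survival function has $\lfloor d/2\rfloor+1$ bounded derivatives in the $d$-dimensional covariate. No such assumption can hold under functional dependence. We let this function be the sum of an $\alpha$-smooth part and a mixture of jumps with $\alpha$-smooth heights and $\beta$-smooth positions. This covers the earlier model, as well as models $Y=h(X,\varepsilon)$ with discrete or vanishing noise. For every bounded design, a single rank-based estimator is root-$n$ consistent, asymptotically normal and efficient when $\alpha>d/4$ and $\beta>d/2$. Neither threshold can be lowered: up to logarithms, the minimax rate is $n^{-\min\{1/2,\,2\alpha/d,\,\beta/d\}}$, and the estimator attains it adaptively.

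## 1 Introduction

Chatterjee (2021) found a simple rank statistic for the dependence measure $T$ of Dette et al. (2013), which vanishes exactly under independence and equals one exactly when $Y$ is a function of $X$. Azadkia and Chatterjee (2021) used the NN graph to carry the construction over to $X\in\mathbb R^d$. The bias of their coefficient can be much larger than $n^{-1/2}$.

Azadkia, Chen and Han (2025), ACH below, removed this bias by regression adjustment. Their main theorem requires a design density bounded below, more than $d/2$ derivatives of $x\mapsto \mathrm P(Y\ge t\mid X=x)$, and a uniformly accurate estimator of these derivatives. Dette and Han (2026) then obtained efficient one-step estimators, again from a preliminary estimator of the conditional distribution.

For this problem, smoothness of the conditional distribution is a real restriction. It fails for $Y=h(X)$, however smooth $h$ is. It also fails under discrete noise, and its constants blow up as the noise shrinks.

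This article makes two contributions. First, we extend root-$n$ inference to a model in which the conditional distribution function may jump along smooth surfaces. We halve the smoothness required of its regular part, remove the conditions on the design density and on a preliminary estimator, and reach the efficiency bound. Second, we determine the minimax rate in this model up to logarithms. We also show that a new kind of correction is needed: for $d\ge8$, the ridge-based estimator of ACH is not uniformly root-$n$ consistent in mean, even in the Gaussian linear model.

The price is computational. On the smooth model our estimator has a polynomial-time version, but in general it involves a search of exponential size.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the Euclidean, spectral, Frobenius and supremum norms. The entrywise matrix product is $\circ$. The Hölder norm $\|v\|_{C^s}$ on $[0,1]^d$ controls the derivatives of order at most $\lceil s\rceil-1$, and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of those of top order. Put $|v|_{C^s}=\|v-v(0)\|_{C^s}$. Constants in $\lesssim$ depend only on $d,\alpha,\beta$ unless stated otherwise, and $n$ is taken sufficiently large.

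## 2 Chatterjee's NN graph-based correlation coefficient

**Assumption 2.1.** The pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ in $\mathbb R^d\times\mathbb R$ are i.i.d. with law $P$, and the distribution function $F$ of $Y$ is continuous.

Let $\mu$ be the law of $Y$ and $G_x(t)=\mathrm P(Y\ge t\mid X=x)$. The dependence measure is
$$
T=\frac{\int \mathrm{Var}\{G_X(t)\}\,d\mu(t)}{\int\mathrm{Var}\{\mathbb 1(Y\ge t)\}\,d\mu(t)}=1-6\theta,\qquad \theta=\mathrm E\int G_X(1-G_X)\,d\mu .
$$
With $R_i$ the rank of $Y_i$ and $N(i)$ the index of the NN of $X_i$, the coefficient and its correction by ACH are
$$
\hat T_n=\frac6{n^2-1}\sum_{i}\min\{R_i,R_{N(i)}\}-\frac{2n+1}{n-1},
$$
$$
\hat T_n^{\rm bc}=\hat T_n-\frac6{n(n-1)}\sum_{i\ne j}\hat G_{X_i}(Y_j)\big\{\hat G_{X_{N(i)}}(Y_j)-\hat G_{X_i}(Y_j)\big\},
$$
where $\hat G$ estimates $G$. The following summary is for comparison only and is not used in our proofs.

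**Theorem 2.1.** *Suppose Assumption 2.1 holds and the joint distribution function is continuous.*

(i) Azadkia and Chatterjee (2021); Lin and Han (2022): *$\hat T_n\to T$ almost surely. If $T<1$, then $\hat T_n$ is asymptotically normal about its mean.*

(ii) ACH, Theorem 4.1: *suppose the density of $X$ is bounded below on its support, and $\mathrm E\|X_1-X_{N(1)}\|^r=O(n^{-r/d})$ for all $r>0$. Suppose the $x$-derivatives of $G$ of orders $1$ and $\lfloor d/2\rfloor+1$ are uniformly bounded, and $\hat G$ meets the supremum-norm conditions of their Assumption 4.3. Then $\sqrt n(\hat T^{\rm bc}_n-T)\to N(0,\sigma^2)$ in distribution, where $\sigma^2=\lim n\mathrm{Var}(\hat T_n)$.*

(iii) Dette and Han (2026): *under conditions on $\hat G$, a cross-fitted one-step estimator attains the semiparametric efficiency bound. Under their regularity conditions, this bound is smaller than $\sigma^2$ unless $T=1$.*

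The remainder of a one-step estimator is the squared $L^2$ error of $\hat G$. Making it $o(n^{-1/2})$ over a Hölder ball again takes smoothness above $d/2$.

The lower threshold $d/4$ is familiar for quadratic functionals of Hölder functions (Bickel and Ritov, 1988; Liu et al., 2017; McClean et al., 2024). So is the rate $n^{-2\alpha/d}$ in fixed-design variance estimation (Cai et al., 2009). These theories do not apply when $G$ is discontinuous. Closer to our model, Ansari and Wiesel (2026) obtain the rate $n^{-1/3}$ for plug-in estimators when $d=1$, assuming Lipschitz kernels and a Lipschitz $F$.

## 3 Bias analysis

Any modulus of continuity for $x\mapsto G_x(t)$ that is uniform in $t$ forces $T<1$. Indeed, if $Y=h(X)$, then $\sup_t|G_{X_1}(t)-G_{X_2}(t)|=1$ almost surely, while $X_1$ and $X_2$ are arbitrarily close with positive probability. We therefore allow jumps.

**Assumption 3.1.** We have $X\in[0,1]^d$. There are a $\sigma$-finite measure $\nu$ and jointly measurable real functions $S,w,h$ such that, for $P_X$-almost every $x$ and all $t\in\mathrm{supp}(\mu)$,
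$$
G_x(t)=S_t(x)+\int w_\omega(x)\,\mathbb 1\{h_\omega(x)\ge t\}\,d\nu(\omega). \tag{3.1}
$$
With $\kappa_\omega=1+\mathrm{Lip}(F)\,|h_\omega|_{C^\beta}$ and $\infty\cdot0=0$, they satisfy
$$
\sup_t\|S_t\|_{C^\alpha}\le B,\qquad \int\kappa_\omega\|w_\omega\|_{C^\alpha}\,d\nu(\omega)\le B. \tag{3.2}
$$

For $\alpha,\beta>0$ and $B\ge1$, let $\mathcal P(\alpha,\beta,B)$ be the set of laws satisfying Assumptions 2.1 and 3.1. The law of $X$ on the cube is arbitrary. Here are three examples.

(a) The case $\nu=0$ is the smooth model. It places no further condition on $F$.

(b) Let $Y=h(X,\varepsilon)$ have a bounded density, where $\varepsilon$ is independent of $X$ and takes values in any measurable space. If $\mathrm E|h(\cdot,\varepsilon)|_{C^\beta}<\infty$, take $S=0$, $w=1$ and $\nu$ the law of $\varepsilon$. This covers functional dependence, additive noise with any law, random coefficients, and smooth conditional quantiles.

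(c) In (b), $\varepsilon$ may instead have conditional density $w_\omega(x)$ given $X=x$, as in regime-switching regressions.

Many estimators of $T$ have the form
$$
\tilde T_n=a_0+\sum_{i,j,k\in[n]}a_{ijk}\,\mathbb 1(Y_k\le Y_i\wedge Y_j), \tag{3.3}
$$
with weights depending only on $X_1,\dots,X_n$. Examples are $\hat T_n$ and its versions on other weighted graphs. Another is $\hat T_n^{\rm bc}$ with the ridge series estimator of ACH, whose hat matrix has entries in $[-1,1]$. All of these keep a large bias in a very simple model.

**Theorem 3.1 (Bias of covariate-weighted estimators).** *Fix $d\ge2$ and $c,\epsilon>0$. Let the weights in (3.3) be bounded in absolute value by $n^c$. Consider the laws*
$$
Y=\rho\,u^\top X+\sqrt{1-\rho^2}\,\varepsilon,\qquad (X,\varepsilon)\sim N(0,I_{d+1}),\quad\|u\|=1,\quad\rho\in[0,1]. \tag{3.4}
$$
*For all large $n$,*
$$
\sup_{u,\rho}\ \mathrm E\big|\mathrm E[\tilde T_n\mid X_1,\dots,X_n]-T\big|\ \ge\ n^{-3/(d-1)-\epsilon}.
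$$

For $d\ge8$ and small $\epsilon$, this is of larger order than $n^{-1/2}$. The next bound applies to all estimators.

**Theorem 3.2 (Minimax lower bound).** *Let $\gamma_0=\min\{2\alpha/d,\beta/d\}<1/2$, and let $B$ exceed a constant depending on $d,\alpha,\beta$.*

(i) *For some $c>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\tilde T_n}\ \sup_{P\in\mathcal P(\alpha,\beta,B)}\mathrm P\big\{|\tilde T_n-T|\ge c\,n^{-\gamma_0}(\log n)^{-2}\big\}\ge\tfrac12 .
$$

(ii) *For every $\epsilon>0$, the same holds with threshold $n^{-\gamma_0-\epsilon}$ when the design is restricted as follows. It has a density with values in $[c_d,C_d]$ on its support, and each ball of radius $r\le1$ centered in the support has mass at least $c_dr^d$. Here $c_d,C_d>0$ depend only on $d$.*

The designs in (ii) satisfy the design conditions of Theorem 2.1(ii) uniformly. Those used in the proof have disconnected supports, and we make no claim of optimality for a known design.

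## 4 Bias correction

### 4.1 Method

Put $\eta_m=2/(\pi m)^2$. Parseval's identity for the sine basis reads
$$
\int_0^1v(u)^2du=\sum_{m\ge1}\eta_m\Big(m\pi\int_0^1v(u)\sin(m\pi u)\,du\Big)^2. \tag{4.1}
$$
By polarization, $u\wedge u'=\sum_m\eta_m(1-\cos m\pi u)(1-\cos m\pi u')$ on $[0,1]^2$. Hence
$$
\hat T_n=1-\frac6n\sum_m\eta_m\,z_m^\top Az_m+O(n^{-1}),
$$
where $z_m$ has entries $1-\cos(m\pi R_i/n)$ and $A$ is the identity minus the NN adjacency matrix. We keep this form and the unit diagonal of $A$, but let the responses select new edge weights at each frequency $m$.

Take $n$ even, discarding one observation if necessary. Split $[n]$ into halves $I_1,I_2$ of size $n'=n/2$.

**(i) Edge weights.** For a positive semidefinite $n'\times n'$ matrix $K$ with diagonal entries at most $1/9$, set
$$
M=(I+K)^{-1},\qquad A(K)=M\,\mathrm{diag}\{(M\circ M)^{-1}\mathbf 1\}\,M .
$$
By Lemma 5.1, $A(K)$ is well defined and positive semidefinite, with unit diagonal. It is a ridge version of the Hadamard correction of Hartley et al. (1969); see also Dobriban et al. (2018).

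**(ii) Features.** Let $J_k=2^{kd}$, $k_n=\lceil d^{-1}\log_2n\rceil$ and $q=\binom{2d}d$. Let $\mathcal Q_k$ be the partition of $[0,1]^d$ into $J_k$ dyadic cubes, and let $[x]_k$ be the lower corner of the cube containing $x$. The vector $p_k(x)\in\mathbb R^{qJ_k}$ has entries
$$
q^{-1/2}\,\mathbb 1(x\in Q)\,\{2^k(x-[x]_k)\}^\iota,
$$
indexed by $Q\in\mathcal Q_k$ and multi-indices $|\iota|\le d$. Thus $\|p_k(x)\|\le1$.

Let $\mathcal H_j$ consist of the functions $x\mapsto\varphi(p_j([x]_{dj})^\top c)$ such that:

- the entries of $c$ lie in $n^{-1}\mathbb Z\cap[-n,n]$;
- $\varphi$ takes values in $n^{-1}\mathbb Z\cap[0,2]$;
- $\varphi$ is constant on $(-\infty,-1)$, on $[1,\infty)$, and on each $[i/J_j,(i+1)/J_j)$, $i\in\mathbb Z$.

Let $\mathcal G_j$ be the set of normalized differences $(g-g')/\|g-g'\|_\infty$ of distinct $g,g'\in\mathcal H_0\cup\dots\cup\mathcal H_j$. It contains the constant $1$, and $\log|\mathcal G_j|\lesssim J_j\log n$.

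For $0\le j,k\le k_n$ and $\ell\in[n]$, a *block of type* $(j,k,\ell)$ is a matrix $\Phi$ with rows
$$
\ell^{-1/2}\big(g_1(X_i)p_k(X_i)^\top,\dots,g_\ell(X_i)p_k(X_i)^\top\big),\qquad i\in I_1,
$$
where $g_1,\dots,g_\ell\in\mathcal G_j$. It has $D(\Phi)=\ell qJ_k$ columns and carries the label $H(\Phi)=\ell J_j\log^2n$. The *plain block* $\Phi^{(k)}$ is the block of type $(0,k,1)$ with $g_1=1$.

**(iii) Selection.** Put $\mathrm{cost}(\Phi)=H(\Phi)+\sqrt{D(\Phi)H(\Phi)}$, $L=(k_n+2)^2$ and $\lambda=L\log n$. Define
$$
\hat V(z)=\min_{1\le r\le L}\ \min_{\Phi_1,\dots,\Phi_r}\Big\{z^\top A\Big(\frac1{9L}\sum_{l=1}^r\Phi_l\Phi_l^\top\Big)z+\lambda\sum_{l=1}^r\mathrm{cost}(\Phi_l)\Big\}. \tag{4.2}
$$

**(iv) The estimator.** Let $\hat F$ be the empirical distribution function of $(Y_j)_{j\in I_2}$. From now on, put $\zeta_m(y)=1-\cos\{m\pi\hat F(y)\}$ and $z_m=(\zeta_m(Y_i))_{i\in I_1}$. Set
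$$
\hat\theta_1=\frac1{n'}\sum_{m=1}^n\eta_m\hat V(z_m),\qquad \hat T_n^*=1-3(\hat\theta_1+\hat\theta_2),
$$
where $\hat\theta_2$ is obtained by exchanging the halves.

The estimator does not involve $\alpha$, $\beta$ or $B$. It uses the responses only through their ranks, so Assumption 3.1 need only hold after a strictly increasing transformation of $Y$.

### 4.2 Theory

#### 4.2.1 A general theory for selected weights

Penalized selection for quadratic functionals goes back to Laurent and Massart (2000). Cai and Low (2005) showed in the Gaussian sequence model that quadratic estimators can be suboptimal. The following bound allows unknown, unequal noise variances and nonorthogonal features.

**Theorem 4.1.** *Let $z=f+\xi$ have independent entries in $[0,2]$ and mean $f$. In (4.2), let the blocks range over any finite family of nonrandom labeled matrices whose rows have norm at most one. Suppose $\sum_\Phi e^{-H(\Phi)}\le\epsilon\le1/2$ and $\lambda\ge C_0L$, where $C_0$ is an absolute constant. Then, with probability at least $1-8\epsilon$,*
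$$
0\le\hat V(z)-\|\xi\|^2\le3\Big\|f-\sum_l\Phi_lc_l\Big\|^2+27L\sum_l\|c_l\|^2+2\lambda\sum_l\mathrm{cost}(\Phi_l)
$$
*for all lists of between $1$ and $L$ blocks and all vectors $c_l$.*

Each block pays only for its own product $D(\Phi)H(\Phi)$. This lets us combine very wide blocks from small families with narrow blocks from very large ones.

#### 4.2.2 Mixtures of jumps

Define the bounded, centered function
$$
\phi(x,y)=12\theta-6\int\{\mathbb 1(y\ge t)-G_x(t)\}^2d\mu(t)-6\,\mathrm E\big[G_X(y)\{1-G_X(y)\}\big].
$$
It is the efficient influence function of $T$ in the nonparametric model. This function is known (see Dette and Han, 2026, and references there), and we verify the formula in Section 5.2.

Put $a=\min\{\alpha/d,1/2\}$, $b=\min\{\beta/d,1\}$, and
$$
\gamma=\begin{cases}\min\Big\{\dfrac{4a}{1+4a},\ \dfrac12+\dfrac{2b-1}{6d}\Big\},& a>1/4\text{ and }b>1/2,\\[2mm] \min\{2a,b\},&\text{otherwise.}\end{cases}
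$$

**Theorem 4.2 (Main result).** *For all $d\ge1$, $\alpha,\beta>0$ and $B\ge1$,*
$$
\sup_{P\in\mathcal P(\alpha,\beta,B)}\Big\{\mathrm E\Big(\hat T_n^*-T-\frac1n\sum_{i=1}^n\phi(X_i,Y_i)\Big)^2\Big\}^{1/2}\lesssim B^2n^{-\gamma}(\log n)^8. \tag{4.3}
$$
*Consequently:*

(i) *If $\alpha>d/4$ and $\beta>d/2$, then $\gamma>1/2$ and $\sqrt n(\hat T_n^*-T)\to N(0,\mathrm E\phi^2)$ in distribution.*

(ii) *For all $\alpha,\beta>0$ and all sufficiently large fixed $B$, the minimax root mean squared error over $\mathcal P(\alpha,\beta,B)$ is $n^{-\min\{1/2,\,2\alpha/d,\,\beta/d\}}$ up to powers of $\log n$. The estimator $\hat T_n^*$ attains it up to such powers.*

If $T\in\{0,1\}$, then $\phi=0$ and the limit in (i) is degenerate. We do not settle whether efficiency is possible at $\alpha=d/4$ or $\beta=d/2$.

**Remark 4.1 (Comparison with ACH).** The moment condition in Theorem 2.1(ii) forces $X$ to be bounded. To see this, let $M_n=\max_{i\le n}\|X_i\|$. The increment $M_n-M_{n-1}$ is at most $\|X_n-X_{N(n)}\|$, and it is nonzero with probability at most $1/n$. By Hölder's inequality with $r=2d$, its mean is $O(n^{-1-1/(2d)})$, which is summable.

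As usual for Taylor expansions, we read their derivative bounds as holding on a cube containing the support. After rescaling, their model then falls under the case $\nu=0$, $\alpha=\lfloor d/2\rfloor+1$.

When $\nu=0$, our proof uses only the lists $(\Phi^{(0)},\dots,\Phi^{(k)})$. Restricting (4.2) to these lists gives an estimator that takes $O(n^3\log n)$ arithmetic operations and is efficient on the smooth model for every $\alpha>d/4$. We do not know a polynomial-time estimator for the full class.

**Remark 4.2 (Unbounded covariates).** Let $X$ have finite moments of all orders, and let (3.1) hold on $\mathbb R^d$. Suppose that for each $r\ge1$, (3.2) holds with $B=B_0r^p$ once $[-r,r]^d$ is mapped affinely onto the unit cube. Compute $\hat T_n^*$ after this map, with $r=1\vee\max_i\|X_i\|_\infty$.

The steps of the proof that involve $B$ are conditional on the covariates. So (4.3) holds with $B^2$ replaced by $(\mathrm EB^4)^{1/2}$, which is $O(n^\epsilon)$ for every $\epsilon>0$. In particular, in contrast to Theorem 3.1, $\hat T_n^*$ has root mean squared error $O(n^{-1/2})$ uniformly over (3.4), in every dimension.

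**Remark 4.3 (Variance estimation).** In case (i), compute $\hat T^*$ on $\lfloor\sqrt n\rfloor$ disjoint groups of size $\lfloor\sqrt n\rfloor$. The sample variance of these values, times the group size, is consistent for $\mathrm E\phi^2$. This follows from (4.3), the boundedness of $\phi$, and Chebyshev's inequality.

## 5 Proofs

### 5.1 Proofs for Section 3

**Proof of Theorem 3.1.** Constants here may depend on $c$ and $\epsilon$. Let $V\sim N(0,I_d)$ be independent of the $(X_i,\varepsilon_i)$, and put $Y_i=V^\top X_i+\sqrt s\,\varepsilon_i$ for $s\ge0$. Given $V$, this is (3.4) with $\rho^2=\|V\|^2/(\|V\|^2+s)$, up to a rescaling of $Y$ that affects neither $T$ nor $\tilde T_n$.

In (3.4), $T=\frac3\pi\arcsin\frac{1+\rho^2}2-\frac12$ (Ansari and Fuchs, 2025; see ACH, Section 5). Equivalently,
$$
1-T=\frac6\pi\arcsin\Big(\frac12\sqrt{\frac s{\|V\|^2+s}}\Big).
$$
Since $\mathrm E\|V\|^{-1}<\infty$, dominated convergence shows that the average $\bar T(s)$ of $T$ over $V$ satisfies $1-\bar T(s)\sim c_1\sqrt s$ as $s\downarrow0$, with $c_1>0$.

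Let $e(s)=\mathrm E[\tilde T_n\mid X_1,\dots,X_n]$, also averaged over $V$. If $i,j,k$ are not distinct, the event $Y_k\le Y_i\wedge Y_j$ has conditional probability $1/2$ or $1$, independently of $s$. Otherwise its probability is the mass of the positive quadrant under $N(0,\Sigma+s\Sigma_0)$. Here $\Sigma$ is the Gram matrix of $X_i-X_k$ and $X_j-X_k$, and $\Sigma_0=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.

The matrix $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ is the Gram matrix of two independent standard Gaussian vectors. If one of its eigenvalues $\lambda_1,\lambda_2$ is below $\delta^2$, one vector lies within $\sqrt2\delta$ of the line spanned by the other. This has probability $O(\delta^{d-1})$. Take $\delta=c_2n^{-3/(d-1)}$ with $c_2$ small. Then, on an event $\mathcal E$ of probability at least $1/2$, all triples have $\lambda_1,\lambda_2\ge\delta^2$.

A linear change of variables, free of $s$, turns the Gaussian law above into $N(0,\lambda_1+s)\otimes N(0,\lambda_2+s)$. By scaling, on $\mathcal E$ the $r$th derivative in $s$ of its density has $L^1$ norm at most $C_r\delta^{-2r}$.

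Let $\nabla^r$ be the $r$th forward difference at $0$ with step $s_0=\delta^2n^{-\epsilon}$. On $\mathcal E$ we obtain $|\nabla^re|\le C_rn^{c+3-\epsilon r}$. On the other hand, $|\nabla^r\bar T|\asymp\sqrt{s_0}$, because the $r$th derivative of the square root has constant sign. For a large fixed $r$, therefore, some $l\in\{0,\dots,r\}$ satisfies
$$
\mathrm E|e(ls_0)-\bar T(ls_0)|\gtrsim n^{-3/(d-1)-\epsilon/2}.
$$
Jensen's inequality in $V$ completes the proof. ∎

**Proof of Theorem 3.2.** We match the moments of random cell masses after Poissonization, as in Wu and Yang (2016). Aronow and Lopatto (2026) use a related randomization of the design for variance estimation.

*Step 1: The laws.* Divide $[0,1]^d$ into $J$ congruent cubes $Q$. Let $Q^\circ$ be the concentric cube with half the side, and let $P_0$ be uniform on $\bigcup Q^\circ$. Let $\chi_Q$ be a rescaled smooth bump, supported inside $Q$ and equal to one on $Q^\circ$. Define conditional survival functions as follows.

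- If $\gamma_0=2\alpha/d$, put $\tau=J^{-\alpha/d}$ and $G^\pm_x(t)=1-t\pm\tau t(1-t)$ on $[0,1]$.
- Otherwise, put $\tau=J^{-\beta/d}$ and $G_x^\pm(t)=\mathbb 1(x^{(1)}\pm\tau\ge t)$, where $x^{(1)}$ is the first coordinate.

In both cases let $G^0=(G^++G^-)/2$.

Given $(u_Q,s_Q)\in[0,2]\times\{-1,0,1\}$ for each $Q$, put $\bar u=J^{-1}\sum u_Q$. On $Q$, let $X$ have $P_0$-density $u_Q/\bar u$, and let $G_x=G^{s_Q}_x$. Call the resulting law $P$.

If $\bar u\ge3/4$, then $P\in\mathcal P(\alpha,\beta,B)$. In the first case take $\nu=0$ and $S_t=1-t+\tau t(1-t)\sum s_Q\chi_Q$. In the second take $S=0$, $w=1$, $\nu$ uniform on $\{\pm1\}$, and
$$
h_\omega(x)=x^{(1)}+\tau\sum_Q\{s_Q+\omega\mathbb 1(s_Q=0)\}\chi_Q(x).
$$
The Hölder norms are bounded by the choice of $\tau$. In the second case, the density of $X$ is at most $2^{d+2}$ and $Y\in\{X^{(1)}\pm\tau\}$, so $\mathrm{Lip}(F)\le2^{d+3}$.

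*Step 2: The priors.* We need a signed measure $\varsigma=\varsigma^+-\varsigma^-$ of total variation one with
$$
\int u^i\,d\varsigma=0\quad(2\le i\le r),\qquad \int u\,d\varsigma=e_r>0 .
$$
By the Hahn–Banach theorem, on a compact interval we may take $e_r$ to be the uniform distance from $u$ to $\mathrm{span}\{u^2,\dots,u^r\}$.

For (i), use the interval $[0,1]$, $r=\lceil2\log_2n\rceil$ and $16n\le J\lesssim n$. Markov's inequality $|p'(0)|\le2r^2\|p\|_\infty$, for polynomials of degree $r$ on $[0,1]$, gives $e_r\ge1/(2r^2)$.

For (ii), use the interval $[1,2]$, a fixed $r>1+1/\epsilon$ and $J\asymp n^{1+\epsilon}$. Then $e_r$ is a positive constant, and the designs satisfy the stated restrictions.

Under prior 0, the pairs $(u_Q,s_Q)$ are i.i.d. with law
$$
\tfrac12\delta_{(2,0)}+\tfrac12\,\varsigma^+\otimes\delta_0+\tfrac12\,\varsigma^-\otimes\mathrm{Unif}\{\pm1\}.
$$
Prior 1 exchanges $\varsigma^+$ and $\varsigma^-$. Both have the same $u_*=\mathrm Eu_Q\in[1,2]$, and $\bar u=u_*+O_{\rm P}(J^{-1/2})$.

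*Step 3: Indistinguishability.* Observe a Poisson process with intensity $2n\bar uP$. With probability tending to one it has at least $n$ points, and so supplies an i.i.d. sample of size $n$ from $P$.

Under either prior the cubes are independent. Given $u_Q$, the count in $Q$ is Poisson with mean $\lambda_0u_Q$, where $\lambda_0=2n/J\le1/8$. Given a count of zero or one, the data in $Q$ have the same law for $s_Q=0$ as for a uniform random sign. Expanding the exponential and using the matched moments, we bound the total variation distance between the two mixtures by
$$
J\sum_{i\ge2}\Big|\int e^{-\lambda_0u}\frac{(\lambda_0u)^i}{i!}\,d\varsigma(u)\Big|\le J\sum_{k>r}\frac{(4\lambda_0)^k}{k!}\le J(4\lambda_0)^{r+1}\to0 .
$$

*Step 4: Separation.* Let $\bar\mu$ be the law with survival function $\int G_x^0\,dP_0(x)$, and let $\bar F$ be its distribution function, which is continuous. Under either prior, $\bar uF(t)$ is an average of $J$ independent bounded variables and has mean $u_*\bar F(t)$. Hoeffding's inequality at $J$ equally spaced quantiles of $\bar F$, together with monotonicity, gives $\|F-\bar F\|_\infty=O_{\rm P}(\sqrt{\log J/J})$.

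We have $\int G_x(1-G_x)\,d\mu=\frac12\mathrm E|F(Y')-F(Y'')|$ for independent draws $Y',Y''$ from $G_x$. So replacing $\mu$ by $\bar\mu$ changes $\theta$ by at most $\|F-\bar F\|_\infty$. After this replacement, $\bar u\theta$ is also an average of independent bounded variables. Thus $\theta=\theta^{(i)}+O_{\rm P}(\sqrt{\log J/J})$ under prior $i$, for constants satisfying
$$
\theta^{(0)}-\theta^{(1)}=\frac{e_r}{8u_*}\iint(G_x^+-G_x^-)^2\,d\bar\mu\,dP_0(x).
$$

In the first case the double integral is $2\tau^2/15$. In the second it is $\frac12\mathrm P(|X^{(1)}_1-X^{(1)}_2|\le2\tau)$ for independent $X_1,X_2\sim P_0$. This is at least $\tau/2$, by Cauchy–Schwarz over a partition into intervals of length $2\tau$.

The gap is therefore at least a constant times $e_rJ^{-\gamma_0}$. It dominates the fluctuations because $\gamma_0<1/2$. An estimator with error below a third of the gap in $T$ would distinguish the priors, so Step 3 gives both claims. ∎

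### 5.2 Proofs for Section 4

We use four lemmas, proved in Section 6. A function $v$ is identified with the vector $(v(X_i))_{i\in I_1}$ when we write $\|v\|$, so that $\|v\|^2\le n\|v\|_\infty^2$.

**Lemma 5.1.** *The matrix $A(K)$ is well defined, has unit diagonal, and satisfies $0\preceq A(K)\preceq\frac32(I+K)^{-1}$. Moreover, $A(0)=I$ and*
$$
\|A(K)-A(K')\|_F\le8\sqrt{\mathrm{rank}(K-K')}.
$$

**Lemma 5.2.** *Let $0<s\le d$. Suppose that on each cube of $\mathcal Q_{k_0}$, $v$ agrees with a function of $C^s$ norm at most one. There are vectors $c_k$, $k\ge k_0$, with $\|c_{k_0}\|_\infty\lesssim1$ and $\|c_k\|_\infty\lesssim2^{-ks}$ for $k>k_0$, such that*
$$
\Big\|v-\sum_{k=k_0}^{k_1}p_k^\top c_k\Big\|_\infty\lesssim2^{-k_1s}\quad\text{for all }k_1\ge k_0 .
$$

**Lemma 5.3.** *Let $\beta\le d$, $\|h\|_{C^\beta}\le1$ and $\kappa\ge1$. Let $\varphi:\mathbb R\to[0,2]$ satisfy $|\varphi(y)-\varphi(y')|\le\kappa(|y-y'|+1/n)$. For each $j\le k_n$, some $g\in\mathcal H_j$ has $\|\varphi(h)-g\|_\infty\lesssim\kappa J_j^{-\beta/d}$.*

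**Lemma 5.4.** *Let $v=\int\delta_\omega\,p_k^\top c_\omega\,d\nu$, where each $\delta_\omega$ is a nonnegative multiple of a member of $\mathcal G_j$. Put $W=\int\|\delta_\omega\|_\infty\|c_\omega\|_\infty\,d\nu$, assumed finite. Then $\|v\|^2\le qnW^2$. For each $\ell\in[n]$, there are a block $\Phi$ of type $(j,k,\ell)$ and a vector $c$ with*
$$
\|v-\Phi c\|^2\le qnW^2/\ell,\qquad\|c\|^2\le qJ_kW^2 .
$$

**Proof of Theorem 4.1.** Fix an ordered list $(\Phi_1,\dots,\Phi_r)$. Let $A_l$ be the matrix in (4.2) formed from its first $l$ blocks, so that $A_0=I$. Put $x_l=\sum_{i\le l}H(\Phi_i)$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). For a matrix $E$ with zero diagonal, it gives $|\xi^\top E\xi|\le C(\|E\|_F\sqrt x+\|E\|_2x)$ with probability at least $1-2e^{-x}$, where $C$ is absolute. By this inequality, Lemma 5.1 and Hoeffding's inequality, with probability at least $1-4e^{-x_r}$,
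$$
|\xi^\top(A_r-A_{r-1})\xi|\le8C\big\{\sqrt{D(\Phi_r)x_r}+x_r\big\},
$$
$$
2|\xi^\top A_rf|\le2\sqrt{2x_r}\,\|A_rf\|\le f^\top A_rf+3x_r .
$$
The sum of $e^{-x_r}$ over all ordered lists is at most $\sum_{r\ge1}\epsilon^r\le2\epsilon$. Both bounds thus hold for all lists at once with probability at least $1-8\epsilon$.

The objective in (4.2) does not depend on the order of the list. Arrange the blocks by increasing $H$, so that $x_l\le LH(\Phi_l)$. Summing the first bound over the initial segments of the list, and adding the second, gives
$$
\big|z^\top A_rz-\|\xi\|^2-f^\top A_rf\big|\le f^\top A_rf+C_0L\sum_l\mathrm{cost}(\Phi_l).
$$
For every list, the objective minus $\|\xi\|^2$ therefore lies between $0$ and $2f^\top A_rf+2\lambda\sum_l\mathrm{cost}(\Phi_l)$. To finish, apply Lemma 5.1 and the ridge identity
$$
f^\top\Big(I+\frac1{9L}\sum_l\Phi_l\Phi_l^\top\Big)^{-1}f=\min_{c_1,\dots,c_r}\Big\{\Big\|f-\sum_l\Phi_lc_l\Big\|^2+9L\sum_l\|c_l\|^2\Big\}.\qquad∎
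$$

**Proof of Theorem 4.2.** We may take $\alpha=da$ and $\beta=db$, at the cost of a constant factor in $B$. Put $\Delta=n^{1-\gamma}$. In both cases of its definition,
$$
\gamma\le\min\{2a,\ b,\ 4a/(1+4a)\}\le2/3 .
$$
Let $j_0=\lfloor(3d^2)^{-1}\log_2n\rfloor$ and $k_0=dj_0$. Let $k_1$ be the least $k$ with $J_k\ge\min\{n,n^{2/(1+4a)}\}$. Then $k_0\le k_1\le k_n$, and
$$
n^{1-b}+n^{1-2a}+nJ_{k_1}^{-2a}+J_{k_1}^{1/2}+J_{k_0}+\max_{k\le k_n}J_k^{1-2a}\lesssim\Delta. \tag{5.1}
$$

*Step 1: Conditioning.* Condition on all covariates and on $(Y_j)_{j\in I_2}$. Write $z_m=f_m+\xi_m$, with $f_m$ the conditional mean. The bound on $|\mathcal G_j|$ gives $\sum_\Phi e^{-H(\Phi)}\le n^{-4}$. So the conclusion of Theorem 4.1 holds for all $m\le n$ outside an event of probability $8n^{-3}$.

For every real $y$,
$$
\zeta_m(y)=m\pi\int_0^1\mathbb 1\{y\ge\hat F^{-1}(u)\}\sin(m\pi u)\,du. \tag{5.2}
$$
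By (3.1) and Fubini's theorem, $f_m=f_m^{\rm s}+f_m^{\rm j}$, where
$$
f_m^{\rm s}=m\pi\int_0^1S_{\hat F^{-1}(u)}\sin(m\pi u)\,du,\qquad f_m^{\rm j}=\int w_\omega\,\zeta_m(h_\omega)\,d\nu .
$$

By a binomial tail bound, outside an event of probability $n^{-2}$ each interval $[(i-1)/n,i/n]$ contains at most $\log n$ of the values $F(Y_j)$, $j\in I_2$. We may therefore assume that
$$
|\hat F(y)-\hat F(y')|\le4\log n\,\{|F(y)-F(y')|+1/n\}\quad\text{for all }y,y'. \tag{5.3}
$$

For each $m$ we now build a list to insert in Theorem 4.1. Every list contains $\Phi^{(0)},\dots,\Phi^{(k_1)}$. By (5.1), each of these blocks has cost $\lesssim\Delta\log^2n$.

*Step 2: The smooth part.* Apply Lemma 5.2, starting at level zero, to $S_{\hat F^{-1}(u)}$, and call the coefficients $c_k(u)$. Put $c_{k,m}=m\pi\int_0^1c_k(u)\sin(m\pi u)\,du$ and
$$
s_m=\Big\|f_m^{\rm s}-\sum_{k\le k_1}\Phi^{(k)}c_{k,m}\Big\|^2+\sum_{k\le k_1}\|c_{k,m}\|^2 .
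$$
Applying (4.1) coordinatewise and then (5.1), we get
$$
\sum_m\eta_ms_m\lesssim B^2\Big(nJ_{k_1}^{-2a}+\sum_{k\le k_1}J_k^{1-2a}\Big)\lesssim B^2\Delta\log n. \tag{5.4}
$$

*Step 3: Decomposing the jump part.* Put $\bar B=B\log n$. If $m>n^b$, approximate $f_m^{\rm j}$ by zero, since $\|f_m^{\rm j}\|^2\le4B^2n\le4B^2m\Delta$. Suppose now that $m\le n^b$.

Write $h_\omega=h_\omega(0)+|h_\omega|_{C^\beta}\tilde h_\omega$ with $\|\tilde h_\omega\|_{C^\beta}\le1$. By (5.3), Lemma 5.3 applies to $\zeta_m(h_\omega)$, viewed as a function of $\tilde h_\omega$, with $\kappa=4\pi m\kappa_\omega\log n$. It gives $g_{\omega,j}\in\mathcal H_j$ with
$$
\|\zeta_m(h_\omega)-g_{\omega,j}\|_\infty\lesssim\kappa_\omega\,mJ_j^{-b}\log n .
$$
These functions are obtained by rounding, so they are measurable in $\omega$.

Let $j_m\le k_n$ be the least $j\ge j_0$ with $J_j^b\ge m$. Set $\delta_{\omega,j_m}=g_{\omega,j_m}$, and $\delta_{\omega,j}=g_{\omega,j}-g_{\omega,j-1}$ for $j_m<j\le k_n$. With $v_j=\int w_\omega\delta_{\omega,j}\,d\nu$,
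$$
\Big\|f_m^{\rm j}-\sum_{j=j_m}^{k_n}v_j\Big\|^2\lesssim\bar B^2m^2n^{1-2b}\le\bar B^2m\Delta .
$$

The term $v_{j_0}$ occurs only if $j_m=j_0$. Each $g_{\omega,j_0}$ is constant on the cubes of $\mathcal Q_{k_0}$. On each such cube, $v_{j_0}$ therefore agrees with a function of $C^\alpha$ norm at most $2B$. By Lemma 5.2 and (5.1), the plain blocks approximate $v_{j_0}$ with squared error $\lesssim B^2\Delta$, and each coefficient vector has squared norm $\lesssim B^2\Delta$.

All remaining terms have $j>j_0$, and for them
$$
\|\delta_{\omega,j}\|_\infty\lesssim\kappa_\omega\,mJ_j^{-b}\log n,\qquad mJ_j^{-b}\le1 .
$$
For $j=j_m>j_0$, the first bound holds because $\|g_{\omega,j}\|_\infty\le2$ and, by minimality, $mJ_j^{-b}>2^{-d}$.

Expand $w_\omega$ by Lemma 5.2 from level zero, with coefficients $c_{\omega,k}$. Put $v_{jk}=\int\delta_{\omega,j}\,p_k^\top c_{\omega,k}\,d\nu$. Then
$$
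\Big\|v_j-\sum_{k\le k_n}v_{jk}\Big\|^2\lesssim\bar B^2n^{1-2a}\le\bar B^2\Delta .
$$

*Step 4: Sparsifying the mixture.* Fix $j>j_0$ with $j_m\le j\le k_n$, and fix $k\le k_n$. Define
$$
\varrho=mJ_j^{-b}J_k^{-a}\le J_k^{-a},\qquad \Gamma=J_j+\sqrt{J_jJ_k},\qquad\ell=\lfloor\varrho\sqrt{n/\Gamma}\rfloor\le n .
$$
Lemma 5.4 applies to $v_{jk}$ with $W\lesssim\bar B\varrho$. If $\ell\ge1$, add the block it provides to the list. If $\ell=0$, approximate $v_{jk}$ by zero, noting that then $n\varrho^2\le\varrho\sqrt{n\Gamma}$. In either case:

- the squared error is $\lesssim\bar B^2\varrho\sqrt{n\Gamma}$;
- the cost is $\lesssim\ell\Gamma\log^2n\le\varrho\sqrt{n\Gamma}\log^2n$;
- the squared norm of the coefficients is $\lesssim\bar B^2J_k^{1-2a}\lesssim\bar B^2\Delta$.

We claim that
$$
\varrho\sqrt{n\Gamma}\le m\sqrt n\,\big\{J_j^{1/2-b}+J_j^{1/4-b}J_k^{1/4-a}\big\}\lesssim m\Delta. \tag{5.5}
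$$
Suppose first that $a>1/4$ and $b>1/2$. Since $J_j>n^{1/(3d)}$, the braces are at most $2J_j^{1/2-b}\le2n^{-(2b-1)/(6d)}\le2n^{1/2-\gamma}$. Otherwise $\gamma\le1/2$, $b\ge\gamma$ and $a\ge\gamma/2$. The braces are then at most $J_j^{1/2-\gamma}+(J_jJ_k)^{1/4-\gamma/2}\lesssim n^{1/2-\gamma}$. This proves (5.5).

*Step 5: Summing over frequencies.* The list has at most $(k_n+1)+(k_n+1)^2\le L$ blocks, each of cost $\lesssim m\Delta\log^2n$. The residual of $f_m^{\rm j}$ is a sum of $O(L)$ vectors, each of squared norm $\lesssim\bar B^2m\Delta$. Since $L\asymp\log^2n$, Theorem 4.1 gives
$$
0\le\hat V(z_m)-\|\xi_m\|^2\lesssim Ls_m+B^2m\Delta\log^7n .
$$
Use (5.4), together with $\sum_{m\le n}m\eta_m\lesssim\log n$ and $\sum_{m>n}\eta_m\|\xi_m\|^2\lesssim1$. We obtain
$$
|\hat\theta_1-U_1|\lesssim B^2n^{-\gamma}\log^8n,\qquad U_1=\frac1{n'}\sum_{m\ge1}\eta_m\|\xi_m\|^2 .
$$
The excluded events have probability $O(n^{-2})$. Also $U_1$ is always bounded, and so is $\hat\theta_1$, as the list $(\Phi^{(0)})$ shows. The last bound therefore holds in $L^2$.

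*Step 6: The leading term.* By (4.1) and (5.2),
$$
U_1=\frac1{n'^2}\sum_{i\in I_1}\sum_{j\in I_2}\{\mathbb 1(Y_i\ge Y_j)-G_{X_i}(Y_j)\}^2 .
$$
This is a two-sample U-statistic with bounded kernel and mean $\theta$. Its centered projections are
$$
\phi_1(x,y)=\int\{\mathbb 1(y\ge t)-G_x(t)\}^2d\mu(t)-\theta,\qquad\phi_2(y)=\mathrm E[G_X(y)\{1-G_X(y)\}]-\theta,
$$
and its degenerate part has $L^2$ norm $O(1/n)$. Since $\phi=-6(\phi_1+\phi_2)$, adding the corresponding expansion of $\hat\theta_2$ proves (4.3). Part (i) follows from the central limit theorem.

For (ii), combine (4.3) with Theorem 3.2 and the parametric lower bound $n^{-1/2}$. The latter follows from Le Cam's two-point argument near $\tau=1/2$ in the family with $X$ uniform and $G_x(t)=1-t+\tau(2x^{(1)}-1)t(1-t)$, for which $T=\tau^2/15$.

Finally, we check that $\phi$ is the efficient influence function. Let $dP_\epsilon=(1+\epsilon s)\,dP$ with $s$ bounded and centered, and let $\mu_\epsilon$ be the law of $Y$ under $P_\epsilon$. The conditional survival function changes by $O(\epsilon)$ uniformly. By Pythagoras,
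$$
\theta(P_\epsilon)=\iint\{\mathbb 1(y\ge t)-G_x(t)\}^2dP_\epsilon(x,y)\,d\mu_\epsilon(t)+O(\epsilon^2)=\theta+\epsilon\,\mathrm E[(\phi_1+\phi_2)s]+O(\epsilon^2).
$$
So the derivative of $T$ along this path is $\mathrm E[\phi s]$. ∎

## 6 Proofs of supporting lemmas

**Proof of Lemma 5.1.** We have $I-K\preceq M\preceq I$ and $M^2\preceq M$. Hence $8/9\le M_{ii}\le1$ and $\sum_jM_{ij}^2\le M_{ii}$. The $i$th absolute row sum of the symmetric matrix $I-M\circ M$ is therefore at most
$$
1+M_{ii}-2M_{ii}^2=(1-M_{ii})(1+2M_{ii})\le1/3 .
$$
By the Neumann series, $\|(M\circ M)^{-1}\|_2\le3/2$, and $v=(M\circ M)^{-1}\mathbf 1$ has entries in $[1/2,3/2]$. It follows that $A(K)_{ii}=\sum_jM_{ij}^2v_j=1$ and $0\preceq A(K)\preceq\frac32M^2\preceq\frac32M$. Clearly $A(0)=I$.

Let $M',v'$ correspond to $K'$. Then
$$
(M\circ M)(v-v')=\{(M'-M)\circ(M'+M)\}v'.
$$
By Cauchy–Schwarz, the $i$th entry on the right is at most three times the norm of the $i$th row of $M-M'$. So $\|v-v'\|\le\frac92\|M-M'\|_F$. Changing the three factors of $A(K)$ one at a time gives
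$$
\|A(K)-A(K')\|_F\le\big(\tfrac32+\tfrac92+\tfrac32\big)\|M-M'\|_F .
$$
Finally, $M-M'=M(K'-K)M'$ has rank at most $\mathrm{rank}(K-K')$. Its spectral norm is at most one, because $0\preceq M,M'\preceq I$. ∎

**Proof of Lemma 5.2.** For $k\ge k_0$, let $v_k$ be the piecewise Taylor polynomial of $v$, of degree $\lceil s\rceil-1$, at the lower corners of the cubes of $\mathcal Q_k$. Then $\|v-v_k\|_\infty\lesssim2^{-ks}$. Write $v_{k_0}=p_{k_0}^\top c_{k_0}$ and $v_k-v_{k-1}=p_k^\top c_k$. Equivalence of norms on polynomials of degree at most $d$ gives $\|c_k\|_\infty\lesssim\|p_k^\top c_k\|_\infty$, and the claims follow. ∎

**Proof of Lemma 5.3.** Since $d(\beta\wedge1)\ge\beta$, we have $|h(x)-h([x]_{dj})|\lesssim2^{-j\beta}$. The piecewise Taylor polynomial of $h$ on $\mathcal Q_j$ has bounded coefficients in the basis $p_j$. Rounding them to $n^{-1}\mathbb Z$ gives an admissible $c$ with
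$$
|h(x)-p_j([x]_{dj})^\top c|\lesssim2^{-j\beta}+1/n .
$$
Replace $\varphi$ by its value at the left endpoint on each grid interval in $[-1,1)$, and by $\varphi(\pm1)$ on the two half-lines. Round these values to $n^{-1}\mathbb Z$. As $|h|\le1$, the resulting $g\in\mathcal H_j$ has error $\lesssim\kappa(2^{-j\beta}+J_j^{-1}+n^{-1})$. To conclude, note that $n^{-1}\lesssim J_j^{-1}\le2^{-j\beta}=J_j^{-\beta/d}$. ∎

**Proof of Lemma 5.4.** The first bound follows from $|p_k^\top c|\le\sqrt q\,\|c\|_\infty$. For the second we use Maurey's sampling argument (Pisier, 1981), and we may assume $W>0$.

Draw $\omega_1,\dots,\omega_\ell$ independently with $\nu$-density $\|\delta_\omega\|_\infty\|c_\omega\|_\infty/W$. Let $\Phi$ be the block with $g_l=\delta_{\omega_l}/\|\delta_{\omega_l}\|_\infty$. Let $c$ stack the vectors $W\ell^{-1/2}c_{\omega_l}/\|c_{\omega_l}\|_\infty$, so that $\|c\|^2\le qJ_kW^2$. Each coordinate of $\Phi c$ is an average of $\ell$ i.i.d. variables bounded by $\sqrt q\,W$, whose mean is the corresponding coordinate of $v$. Hence $\mathrm E\|v-\Phi c\|^2\le qnW^2/\ell$, and some draw satisfies this bound. ∎

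## References

Ansari, J. and Fuchs, S. (2025). A direct extension of Azadkia & Chatterjee's rank correlation to multi-response vectors. arXiv:2212.01621.

Ansari, J. and Wiesel, J. (2026). Dependence measures via adapted optimal transport: stability and rates of convergence. arXiv:2606.07354.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. *Ann. Statist.* 49, 3070–3102.

Azadkia, M., Chen, L. and Han, F. (2025). Bias correction for Chatterjee's graph-based correlation coefficient. arXiv:2508.09040, version of January 2026.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* 100, 126–136.

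Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33, 2930–2956.

Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116, 2009–2022.

Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.

Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scand. J. Stat.* 40, 21–41.

Dobriban, E., Su, W. J., Yang, Y. and Zhang, Z. (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.

Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. *J. Amer. Statist. Assoc.* 64, 841–851.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Lin, Z. and Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.

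Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 3702–3720.
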